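# Limited-Memory Error Feedback on Quadratics: A Tight Worst-Case Tradeoff for Linear-Span Methods and a Faster Method for Fixed-Point Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication a limited-memory quasi-Newton server can save when its clients run EF21. The objective is a quadratic in dimension $d$ with condition number $\kappa$. The compressors are contractive with parameter $\alpha\le 1/2$ and are chosen by an adaptive adversary. Consider servers that, like L-BFGS, store $m$ real vectors and form only linear combinations of them. For these servers, the optimal number of rounds to reach gradient norm $\varepsilon$ is

$$\Theta\Big(\frac{d}{\alpha m}\big(d\log\kappa+\log\tfrac1\varepsilon\big)\Big)$$

whenever $24\le m\le d/640$, $\kappa\ge d^5$ and $\varepsilon$ is below an absolute constant. The lower bound allows coefficients chosen with full knowledge of the problem, and it extends to compression levels that the server varies adaptively.

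The restriction to linear combinations is essential. On fixed-point data, a randomized server that also rounds coordinates needs only $\tilde O(d/\alpha)$ rounds and $\tilde O(d)$ bits of memory, where $\tilde O$ hides logarithms and the word length. The lower bound holds on such data too, so the two kinds of server are separated by a factor of order $d/m$.

## 1. INTRODUCTION

Federated learning is limited by what clients can upload, and second-order optimization by what a server can store. Error feedback [20, 21] addresses the first limit and L-BFGS [15] the second. Wu, Kamzolov and Takáč [24] combined them by building L-BFGS curvature pairs from EF21 messages, and observed gains on ill-conditioned problems.

Their stated rates are no better than those of EF21 and do not improve with the memory size. This paper finds the best worst-case rate that any method of this kind can have on quadratics.

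### 1.1. Background

There are $M$ clients, and the problem is

$$\min_{x\in\mathbb R^d} f(x)=\frac1M\sum_{i=1}^M f_i(x),\qquad f_i(x)=\tfrac12x^\top A_ix-b_i^\top x. \tag{1}$$

Write $A$ and $b$ for the averages of the $A_i$ and $b_i$. We normalize so that $\|A_i\|\le1$, $\|b_i\|\le1$ and $A\succeq\kappa^{-1}I$. An *$\varepsilon$-solution* is a point with $\|\nabla f(x)\|\le\varepsilon$, and $\ell=\log(1/\varepsilon)$. Lower bounds for (1) also apply to the larger smooth strongly convex and Polyak–Łojasiewicz classes.

With exact gradients, memory is no obstacle. Conjugate gradients stores a constant number of vectors and terminates in $d$ steps, whatever $\kappa$ is.

### 1.2. Motivation

One might hope that compression slows this down only by a factor of about $1/\alpha$. Error feedback makes the hope plausible, because it imposes no noise floor. The server can obtain a gradient to any precision by waiting, can reserve high precision for a few critical steps, and can reuse earlier messages as predictions. A lower bound must cover all of these strategies, so an analysis at one fixed precision does not suffice.

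The contributions are as follows. Appendix B gives the precise statements.

- **A lower bound.** Against worst-case compressors, a linear-span server with $m\le d/640$ vectors needs $\Omega(\alpha^{-1}\min\{\sqrt\kappa\,\ell,\ \frac dm(d+\ell)\})$ rounds. Here $\alpha\le1/2$, and $\kappa$ and $1/\varepsilon$ exceed absolute constants. For $\kappa\ge d^5$ it needs $\Omega(\frac d{\alpha m}(d\log\kappa+\ell))$ rounds. The main tool is a sampling inequality for triangular matrix pencils (Lemma 8).
- **A matching method.** For $m\ge24$ and in exact arithmetic, a deterministic linear-span server attains the second bound up to a constant. The first bound is attained up to a factor $O(\log^2(\kappa d))$.
- **A separation.** On fixed-point data, a randomized server that rounds coordinates can be $\Omega(d/m)$ times faster than every linear-span server with $m$ vectors, while storing only $O(d)$ words.

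## 2. Methods combining EF21 and limited memory

### 2.1. Compressors

A map $\mathcal C:\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb B(\alpha)$ if $\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2$ for all $z$. Compressors may change between rounds and may depend on the history, including the server's state. The usual analysis of EF21 covers this class.

The lower bound concerns the worst case over the class. For $\alpha=K/d\le1/2$, its compressors can be taken to be Top-$K$ in adaptively rotated bases. It does not apply to every individual compressor. For example, EF21 with ordinary Top-$K$ and exact real entries recovers a gradient exactly in $\lceil d/K\rceil$ rounds.

### 2.2. Review of EF21

Start from $x^0=0$ and $g_i^0=0$. In round $t$ the server broadcasts $x^t$, and client $i$ computes

$$c_i^t=\mathcal C_i^t\big(\nabla f_i(x^t)-g_i^{t-1}\big),\qquad g_i^t=g_i^{t-1}+c_i^t,\qquad \mathcal C_i^t\in\mathbb B(\alpha_t).$$

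The server receives the average $c^t$, from which it can maintain the average $g^t$. In the lower bound the server may choose each $\alpha_t\in(0,1)$, and we charge it

$$\mathcal I=\sum_{t=1}^T\log\frac1{1-\alpha_t}.$$

If $\alpha_t=\alpha\le1/2$, then $\mathcal I\le2\alpha T$. The algorithms use a constant $\alpha$.

The error $e^t=\max_i\|g_i^t-\nabla f_i(x^t)\|$ satisfies $e^0\le1$ and

$$e^t\le\sqrt{1-\alpha}\,\big(e^{t-1}+\|x^t-x^{t-1}\|\big). \tag{2}$$

Let Measure$(x,\mathrm{tol})$ broadcast $x$ until (2) guarantees $e^t\le\mathrm{tol}$, and then return $g^t$.

### 2.3. Specification of the methods

A **span server with memory $m$** maintains subspaces $W_t$ with

$$W_0=\{0\},\qquad W_t\subseteq W_{t-1}+\operatorname{span}\{c^t,g^t\},\qquad \dim W_t\le m.$$

It broadcasts $x^t\in W_{t-1}$ and outputs a point of $W_T$. Scalars are unrestricted. They may come from line searches, from random choices, or from knowledge of $A$ and $b$.

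EF21+L-BFGS with $k$ curvature pairs is a span server with $m=2k+O(1)$. The class also contains momentum methods, nonlinear conjugate gradients and limited-memory Anderson acceleration.

**The optimal span server.** At a base point $x$ and a scale $\Delta$, let $g=$ Measure$(x,\delta\Delta/2)$ and define

$$\tilde Av=\frac{\|v\|}{\Delta}\Big(\text{Measure}\big(x+\Delta v/\|v\|,\ \delta\Delta/2\big)-g\Big),\qquad\tilde A0=0.$$

Then $\|\tilde Av-Av\|\le\delta\|v\|$.

The server keeps a list $\mathcal U$ of unit vectors, called anchors. Each anchor $u$ stands for a block $Au,\dots,A^Nu$ that is never stored. To *tabulate* a new $u$, the server computes $\tilde A^ju$ for $j\le4N$, one vector at a time, and records their inner products with $u$ and with all anchors.

**Algorithm 1** Fit$(\mathcal U,D,v)$

```
K denotes the unstored matrix with columns A^j u, u ∈ U, 1 ≤ j ≤ D
Read an estimate of KᵀK from the table
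Estimate Kᵀv by the inner products ⟨u, Ã^j v⟩
Solve (KᵀK + η²I)c = Kᵀv using these estimates
Evaluate y = Σ_j A^(j−1) Σ_u c_(u,j) u by Horner's rule, using Ã
Return (y, v − Ãy)
```

**Algorithm 2** EF21+Anchors

```
N = ⌈2d/m⌉, γ = (20κd)^(−N), η = γ^8, δ = η^5
x = 0, Δ = 1, U = ∅
while Δ > ε do
    g = Measure(x, δΔ/2)
    (y, v) = Fit(U, 2N, −g/Δ)
    if ‖v‖ > γ then
        u = v/‖v‖; tabulate u
        (y', v') = Fit({u}, N, u)
        if ‖v'‖ > γ then append u to U and start the next pass
        y = y + ‖v‖y'
    end if
    x = x + Δy; Δ = 3γΔ
end while
Return x
```

**A server outside the span class.** Suppose that all entries of the $A_i$ and $b_i$ are multiples of $2^{-w}$, and let $Q=M2^w$. For an integer vector $y$, the vector $Q\nabla f(y)$ is integral. Rounding $Q\cdot$Measure$(y,1/(4Q))$ therefore recovers it exactly. This gives $\hat b=Qb$ and exact products with $\hat A=QA$.

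**Algorithm 3** EF21+Digits

```
p = least power of two ≥ 100Qdκ/ε
Digit stream: r_0 = b̂,  y_k = r_k mod p,  r_(k+1) = (r_k − y_k)/p − Â y_k
Pass 1: draw a_1, ..., a_12 uniformly from {0, ..., p−1}^d
    accumulate S_j = Σ_(k ≤ 4d) p^k ⟨a_j, y_k⟩ + p^(4d+1) ⟨a_j, y_(4d+1)⟩
    find the reduced fractions n_j/e_j with 0 < e_j ≤ p^(2d),
        |n_j| ≤ p^(2d+1) and n_j ≡ e_j S_j (mod p^(4d+2))
    D = lcm(e_1, ..., e_12);  K = least integer with p^K ≥ D
Pass 2: θ_k = fractional part of D p^(k−K), truncated to precision p^(−5)
    rerun the stream and accumulate v = Σ_(k<K) θ_k y_k
    reduce each entry of v modulo 1 into [−1/2, 1/2)
Return p^(K+1) v / D
```

## 3. Comparison of the rates

The results are theoretical, and we report no experiments. The table takes $\kappa=d^5$, $\varepsilon=1/d$, $M\le d$, $\alpha\le1/2$, $w=\lceil24\log_2d\rceil$ and large $d$.

| Server | Memory | Worst-case rounds |
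|---|---|---|
| Any span server, including EF21+L-BFGS | $m\le d/640$ vectors | $\Omega(d^2\log d/(\alpha m))$ |
| EF21+Anchors | $24\le m\le d$ vectors | $O(d^2\log d/(\alpha m))$ |
| EF21+Digits (randomized) | $O(d\log(d/\alpha))$ bits | $O(d\log d/\alpha)$ |

### 3.1. Effect of the compression level

For $\kappa\ge d^5$, Algorithm 2 with a constant $\alpha\le1/2$ matches the lower bound on $\mathcal I$. Thus, in the range of Theorem 3, no adaptive schedule of compression levels saves a span server more than a constant factor in $\mathcal I$.

### 3.2. Effect of memory

In the same range of $m$, if $m\le d(d+\ell)/(\sqrt\kappa\,\ell)$, the lower bound is $\Omega(\sqrt\kappa\,\ell/\alpha)$ rounds. A three-term recurrence attains this up to logarithms, so curvature pairs give essentially no further worst-case gain. Above this threshold, the optimal number of rounds falls in proportion to $1/m$, again up to logarithms.

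Algorithm 2 works at relative precision $(\kappa d)^{-\Theta(d/m)}$. For small $m$ its purpose is to prove tightness, and it is not a practical method.

## 4. CONCLUSIONS

Under worst-case contractive compression, limited-memory span methods lose the finite termination that they have on quadratics with exact gradients. On ill-conditioned problems and at inverse-polynomial accuracy, memory times rounds must be of order $d^2\log\kappa/\alpha$, and this is achievable. On fixed-point data, coordinatewise rounding removes the tradeoff. We do not settle the complexity of general limited-memory servers on arbitrary real data.

## Appendix A. Related Work

### A.1. Error feedback in federated learning

Tight rates for particular error feedback algorithms appear in [1]. The lower bounds of [8, 9] cover broad classes of compressed methods, but they place no bound on the dimension and do not involve memory. Those papers also use repeated compression, as Measure does. FedNL [19] obtains local rates free of $\kappa$ by storing full matrices. Charging a feedback channel by its signal-to-noise ratio is familiar from control theory [2].

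### A.2. Limited-memory and Krylov methods

The memory lower bounds of [12, 13] apply to general algorithms but use nonsmooth objectives. For quadratics with exact gradients in high dimension, span methods are optimal up to constants [3, 17]. For finite sums, leaving the span class can save a logarithmic factor [7].

The closest work to our lower bound concerns fixed precision. Greenbaum [6] relates perturbed conjugate gradients to exact conjugate gradients on a larger matrix, and our adversary likewise imitates a larger space. Musco, Musco and Sidford [16] prove degree lower bounds for the polynomials in her analysis, and note that these are not lower bounds for algorithms. Variable precision is studied algorithmically in [5, 22]. In [11], the costs of separated spectral scales multiply, as they do in our hard problem.

Trading block size against precision, as Algorithm 2 does, is an idea of Peng and Vempala [18], who use random blocks.

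The arithmetic of Algorithm 3 adapts earlier ideas. Digit lifting is due to Dixon [4]. Kelner [10] showed that it can be made much faster when an approximate solution suffices, and [14] develops linear-space solvers. Our contribution in that part is the separation from span servers.

## Appendix B. Theory

Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 1.** *The $A_i$ are symmetric, $\|A_i\|\le1$, $\|b_i\|\le1$, and $A\succeq\kappa^{-1}I$ with $\kappa\ge2$.*

**Assumption 2.** *All entries of the $A_i$ and $b_i$ are integer multiples of $2^{-w}$.*

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $M\ge1$, $1\le m\le d/640$, $\kappa\ge192^2$ and $\varepsilon\le\varepsilon_0$. There are a problem satisfying Assumptions 1 and 2 with $w=\lceil4\log_2(\kappa d)\rceil$, and an adaptive choice of compressors, for which every run of a span server with memory $m$ that outputs an $\varepsilon$-solution has*

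$$\mathcal I\ge c\min\Big\{\sqrt\kappa\,\ell,\ \frac dm(d+\ell)\Big\}.$$

*If $\kappa\ge d^5$, then $\mathcal I\ge c\,\frac dm(d\log\kappa+\ell)$.*

**Theorem 4.** *Let Assumption 1 hold, $24\le m\le d$ and $\varepsilon\le1/2$. In exact arithmetic, Algorithm 2 is a span server with memory $m$. For all compressors in $\mathbb B(\alpha)$, it finds an $\varepsilon$-solution in*

$$O\Big(\frac d{\alpha m}\big(d\log(\kappa d)+\ell\big)\Big)$$

*rounds. Restarted Chebyshev iteration does so in $O(\alpha^{-1}\sqrt\kappa\log\kappa\,\log(\kappa/\varepsilon))$ rounds.*

Theorems 3 and 4 give the tight bound in the abstract. The next result shows that the span condition in Theorem 3 cannot be dropped.

**Theorem 5.** *Let Assumptions 1 and 2 hold, $\varepsilon\le1/2$ and $w'=w+\log(Md\kappa/\varepsilon)$. For all compressors in $\mathbb B(\alpha)$, Algorithm 3 finds an $\varepsilon$-solution with probability at least $0.99$. It uses $O(dw'/\alpha)$ rounds, and the server stores $O(d(w'+\log\frac1\alpha))$ bits.*

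Substituting the parameters of Section 3 gives the separation.

**Corollary 6.** *For those parameters, a span server needs $\Omega(d)$ vectors to match the worst-case round bound of Algorithm 3 within a constant factor.*

## Appendix C. Notations, Lemmas and Proofs

Write $\log^+x=\max\{\log x,0\}$ and $\Psi(X)=\log\det(I+XX^*)$. For positive semidefinite $S$ and $S'$ we have $\det(I+S+S')\le\det(I+S)\det(I+S')$. Together with $(X+Y)(X+Y)^*\preceq2XX^*+2YY^*$, this gives

$$\Psi(aX)\le\max\{1,|a|^2\}\Psi(X),\qquad\Psi(X+Y)\le2\Psi(X)+2\Psi(Y). \tag{3}$$

Auxiliary symbols are local to each proof.

### C.1. Two lemmas on matrix pencils

**Lemma 7.** *Let $P(\lambda)=X+\lambda Y$ with $X,Y$ real square matrices, and let $\eta>0$. The zeros $z$ of $\det(P(\lambda)P(\lambda)^\top+\eta^2I)$ in the upper half-plane, counted with multiplicity, satisfy*

$$\sum_z\log^+\frac\eta{2\operatorname{Im}z}\le\tfrac12\Psi(Y).$$

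**Proof.** It suffices to show that $\prod_i\eta/(2\operatorname{Im}z_i)\le e^{\Psi(Y)/2}$ for any $k$ such zeros. The polynomial is positive on $\mathbb R$, so by Hurwitz's theorem we may assume that $Y$ is invertible.

The zeros are the eigenvalues of the pencil $\begin{pmatrix}\eta I&P\\P^\top&-\eta I\end{pmatrix}$, whose leading coefficient is invertible. Schur's theorem gives a triangular $Z$ with diagonal $z_1,\dots,z_k$, and matrices $U,V$ with $U^*U+V^*V=I_k$, such that

$$\eta U+XV+YVZ=0,\qquad X^\top U-\eta V+Y^\top UZ=0.$$

Multiply the first equation by $U^*$ on the left, multiply the adjoint of the second by $V$ on the right, and subtract. With $K=U^*YV$ we obtain $Z^*K-KZ=\eta I$. The unique solution of this equation is

$$K=i\eta\Gamma,\qquad\Gamma=\int_0^\infty e^{-itZ^*}e^{itZ}\,dt\succ0.$$

Hence $\tilde Z=\Gamma^{1/2}Z\Gamma^{-1/2}$ satisfies $\tilde Z-\tilde Z^*=i\Gamma^{-1}$. In a Schur basis of $\tilde Z$, the diagonal entries of $\Gamma^{-1}$ are $2\operatorname{Im}z_i$. By Hadamard's inequality,

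$$\prod_i\frac\eta{2\operatorname{Im}z_i}\le\eta^k\det\Gamma=|\det K|\le\prod_{i\le k}\sigma_i(Y)\le e^{\Psi(Y)/2},$$

where $\sigma_i(Y)$ are the singular values in decreasing order. ■

**Nodes.** Let $N=4^J$ with $J\ge2$, let $\rho=1/N$, and put $\lambda(y)=(\rho^2+y^2)/2$. For $k=0,\dots,J$, divide $I_k=[0,4^k\rho]$ into $n_k=2^{-k}N$ equal cells. Their length is at most $1/n_k\le N^{-1/2}$.

List $\lambda(t)$ for all cell midpoints $t$. This gives fewer than $2N$ numbers. Append copies of $1$ to obtain $\lambda_1,\dots,\lambda_{4N}\in[\rho^2/2,1]$. At least $N$ of these nodes are at most $1/2$, and at least $N$ equal $1$.

**Lemma 8.** *Let $L(\lambda)=L_0+\lambda L_1$, where $L_0,L_1$ are real strictly lower triangular matrices of any size. Put $R=(I-L)^{-1}$. If $\mathcal B\ge1$ and*

$$\frac1{4N}\sum_{j=1}^{4N}\|R(\lambda_j)-I\|_F^2\le\mathcal B,$$

*then $\|R(z)\|\le C\sqrt N\,e^{C\mathcal B/N}$ for all complex $z$ with $|z|\le\rho^2/4$.*

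**Proof.** Let $P=I-L$, so that $\det P\equiv1$.

*Step 1: the size of the pencil.* At a node, $E=R-I$ is strictly lower triangular and $I+LL^\top=P(RR^\top+EE^\top)P^\top$. Therefore

$$\Psi(L)\le\operatorname{tr}(RR^\top+EE^\top-I)=2\|E\|_F^2.$$

We have $\|E\|_F^2\le4\mathcal B$ at the node $1$ and at some node that is at most $1/2$. Since $L$ is affine, (3) gives

$$\Psi(L_1)\le C\mathcal B,\qquad\Psi(L(\lambda))\le C\mathcal B\quad\text{for }|\lambda|\le40. \tag{4}$$

*Step 2: a potential.* Define

$$u(\lambda)=\log\det\big((1-\rho)PP^*+\rho I\big)=\log\det\big((1-\rho)I+\rho RR^*\big).$$

By the Cauchy–Binet formula, $e^u$ is a sum of squared moduli of polynomials. So $u$ is subharmonic.

The singular values of $R$ have product $1$. Hence $u=\sum_i\psi(\sigma_i(R)^2)$, where $\psi(x)=\log(1-\rho+\rho x)-\rho\log x$. Concavity of the logarithm gives $\psi\ge0$, and also $\psi(x)\ge(1-\rho)\log(\rho x)-1$. Thus

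$$u\ge0,\qquad\log(\rho\|R\|^2)\le2(u+1). \tag{5}$$

The trace bound gives $u(\lambda_j)\le\rho\|R(\lambda_j)-I\|_F^2$, so

$$\sum_ju(\lambda_j)\le4\mathcal B. \tag{6}$$

For a global upper bound, fix $\lambda$ and replace $L$ by $\zeta L$ in the definition of $u$. The result is nonnegative and subharmonic in $\zeta\in\mathbb C$. By concavity of $\log\det$, its mean on $|\zeta|=2$ is at most $\log\det(I+4LL^*)\le4\Psi(L)$. The Poisson kernel of that circle at $\zeta=1$ is at most $3$. By (4),

$$u(\lambda)\le C\mathcal B\quad\text{for }|\lambda|\le40. \tag{7}$$

*Step 3: zeros.* Let $q=\det((1-\rho)PP^\top+\rho I)$, $F(y)=q(\lambda(y))$ and $U(y)=u(\lambda(y))$. The polynomial $F$ equals $e^U\ge1$ on $\mathbb R$. By Cauchy–Binet, $|F|\le e^U$ on $\mathbb C$. Hence $|F(y)/F(0)|\le e^{C\mathcal B}$ for $|y|\le8$.

Let $\mathcal Z$ be the multiset of zeros of $F$ in $|y|\le4$. Jensen's formula gives $|\mathcal Z|\le C\mathcal B$.

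We use Landau's lemma [23, §3.9, Lemma α]: if $F$ is analytic and $|F/F(0)|<e^H$ on $|y|\le r$ with $H>1$, then on $|y|\le r/4$,

$$\Big|\frac{F'(y)}{F(y)}-\sum_{F(\zeta)=0,\ |\zeta|\le r/2}\frac1{y-\zeta}\Big|\le\frac{CH}r.$$

Taking $r=8$ gives, on $[0,1]$,

$$U(t)=\sum_{\zeta\in\mathcal Z}\log|t-\zeta|+U_0(t),\qquad|U_0'|\le C\mathcal B. \tag{8}$$

For $\zeta\in\mathcal Z$ we have $|\operatorname{Im}\lambda(\zeta)|\le4|\operatorname{Im}\zeta|$. The zeros of $q$ come in conjugate pairs, and each has two preimages under $\lambda(\cdot)$. Lemma 7 with $\eta^2=\rho/(1-\rho)$ therefore yields

$$\sum_{\zeta\in\mathcal Z}\log^+\frac{N^{-1/2}}{|\operatorname{Im}\zeta|}\le|\mathcal Z|\log8+2\Psi(L_1)\le C\mathcal B. \tag{9}$$

*Step 4: from nodes to intervals.* Let the cells of $I_k$ have length $h$ and midpoints $t_i$. By Jensen's inequality, the mean of $\log|t-\zeta|$ on cell $i$ is at most $\frac12\log(|t_i-\zeta|^2+h^2)$. Summed over the cells, these means exceed the midpoint values by at most

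$$\frac12\sum_i\log\Big(1+\frac{h^2}{|t_i-\zeta|^2}\Big)\le C+\log^+\frac h{|\operatorname{Im}\zeta|}.$$

Here the nearest midpoint produces the last term, and the others contribute a convergent series. Combining this with (6), (8), (9) and $h\le1/n_k\le N^{-1/2}$, we get

$$\frac1{|I_k|}\int_{I_k}U\le\frac{C\mathcal B}{n_k}=\frac{C2^k\mathcal B}N. \tag{10}$$

*Step 5: from intervals to the origin.* For $|z|\le\rho^2/4$, the point $y=i\sqrt{\rho^2-2z}$ satisfies $\lambda(y)=z$, $\operatorname{Im}y\ge\rho/2$ and $|y|\le2\rho$.

Consider harmonic measure from $y$ in the upper half of the unit disc. The arc has measure at most $C\rho$. On the diameter, the density is at most the half-plane Poisson kernel, and hence at most

$$\frac{C\rho}{\rho^2+t^2}\le C\sum_{k=0}^J4^{-k}\,\frac{\mathbf 1_{I_k}(|t|)}{|I_k|}.$$

The function $U$ is even, nonnegative and subharmonic. By (7) and (10),

$$u(z)=U(y)\le C\rho\mathcal B+C\sum_k4^{-k}\,\frac{2^k\mathcal B}N\le\frac{C\mathcal B}N.$$

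The lemma now follows from (5). ■

### C.2. Proof of Theorem 3

**The problem.** Take $\varepsilon_0\le e^{-8}$, and choose the parameters as follows:

- $N$ is the largest power of $4$ not exceeding $\min\{d/(40m),\sqrt\kappa/12\}$, so $N\ge16$;
- $n=\lfloor\min\{d/4,\ \ell\sqrt\kappa/(96N)\}\rfloor$, so $n\ge1$;
- $\omega$ is the largest power of $2$ not exceeding $\min\{n,\ell/8\}$;
- $\mu$ is the power of $2$ in $[1/\kappa,2/\kappa)$.

For $0\le i\le n$, let $\nu_i=\mu(1+i^2/\omega^2)$ and $\beta_i=2^{-\lceil\log_2(i+1)\rceil}$. Since $Nn/\omega\le\sqrt\kappa/6$,

$$\theta:=\frac{16N^2n^2}{\kappa\omega^2}\le\frac12,\qquad\nu_i\le\frac{\theta\rho^2}4. \tag{11}$$

Take disjoint coordinate blocks $E_0$ of dimension $n+1$ and $E_1,\dots,E_{4N}$ of dimension $m+4$. They fit in $\mathbb R^d$. Let $\Pi_j$ be the projection onto $E_j$.

Set $A=\operatorname{diag}(\nu_i)$ on $E_0$, $A=\lambda_jI$ on $E_j$ for $j\ge1$, and $A=I$ elsewhere. Let $w_0$ equal $(\beta_i)$ on $E_0$, have one entry $1/(2\sqrt N)$ in each other block, and vanish elsewhere. Put $b=w_0/2$.

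Give every client this $A$ and $b$, and the same compressors. Assumptions 1 and 2 hold with the stated $w$.

**The compressors.** An *elementary step* with parameter $a\le1/2$ is given a subspace $V$ with $\dim V\le m+3$ and a vector $z=Ax-v$ with $x,v\in V$. If $z=0$, it returns $0$ and is not counted.

Otherwise, in each $E_j$ with $j\ge1$ choose a vector of length $1/(2\sqrt N)$ orthogonal to $\Pi_jV$. Their sum $\xi$ is a unit vector orthogonal to $V+AV$. The step returns

$$\hat z=az+\sqrt{a(1-a)}\,\|z\|\,\xi,\qquad\text{so that}\quad\|\hat z-z\|^2=(1-a)\|z\|^2.$$

A round with $\alpha_t\le1/2$ is one step with $a=\alpha_t$. Any other round consists of $\lceil\log_2\frac1{1-\alpha_t}\rceil$ steps with $a=1/2$, each applied to the remaining error, and returns their sum. In each step, $V$ is spanned by $W_{t-1}$, $b$, $g^{t-1}$ and the sum of the earlier replies in the round. Extending the reply by the identity on all other inputs gives a map in $\mathbb B(\alpha_t)$.

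When $a=K/d$, the pair $(z,\hat z)$ has the same Gram matrix as a constant vector and its truncation to $K$ coordinates. This justifies the remark on rotated Top-$K$ in Section 2.1.

Number the counted steps $s=1,\dots,S$, with data $V_s,a_s,\xi_s$. A nonzero multiple of the $s$-th reply is

$$w_s=\xi_s+Ax_s-v_s,\qquad x_s,v_s\in V_s,\qquad\|Ax_s-v_s\|^2=\frac{a_s}{1-a_s}.$$

Let $\hat x$ be the output. Put $V_{S+1}=W_T+\operatorname{span}\{b\}$, $x_{S+1}=-\sqrt N\hat x/\varepsilon$ and $v_{S+1}=-\sqrt Nb/\varepsilon$. Then $V_1=\operatorname{span}\{w_0\}$ and $V_{s+1}\subseteq V_s+\operatorname{span}\{w_s\}$. Since $\hat x$ is an $\varepsilon$-solution,

$$\sum_{s=1}^{S+1}\|Ax_s-v_s\|^2\le3\mathcal I+N. \tag{12}$$

**The run as a pencil.** Let $e_0,\dots,e_{S+1}$ be the unit row vectors. We define linear maps $\Lambda_s:V_s\to\operatorname{span}\{e_0,\dots,e_{s-1}\}$, starting from $\Lambda_1w_0=e_0$. We have $w_s\notin V_s$, because $\langle w_s,\xi_s\rangle=1$. So we may extend $\Lambda_s$ by $w_s\mapsto e_s$, and restrict the extension to $V_{s+1}$ to obtain $\Lambda_{s+1}$.

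Let row $0$ of $L(\lambda)$ be zero, and let row $s$ be $\lambda\Lambda_sx_s-\Lambda_sv_s$. Then $R=(I-L)^{-1}$ satisfies

$$e_sR(\lambda)=e_s+(\lambda\Lambda_sx_s-\Lambda_sv_s)R(\lambda). \tag{13}$$

We claim that for $v\in V_s$, $j\ge1$ and $0\le i\le n$,

$$\|\Pi_jv\|^2=\frac1{4N}\|(\Lambda_sv)R(\lambda_j)\|^2,\qquad(\Pi_0v)_i=\beta_i\,[(\Lambda_sv)R(\nu_i)]_0. \tag{14}$$

This is immediate for $s=1$. For the induction step, consider $v+\tau w_s$ with $v\in V_s$, and put $v'=v+\tau(\lambda_jx_s-v_s)\in V_s$. By (13),

$$\Pi_j(v+\tau w_s)=\tau\Pi_j\xi_s+\Pi_jv',\qquad(\Lambda_sv+\tau e_s)R(\lambda_j)=\tau e_s+(\Lambda_sv')R(\lambda_j).$$

The first sum is orthogonal by the choice of $\xi_s$. The second is orthogonal because $R$ is lower triangular. This proves the first identity in (14). The second follows in the same way with $\nu_i$ in place of $\lambda_j$, since $\Pi_0\xi_s=0$ and $[e_s]_0=0$.

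By (13) and (14), the squared norm of row $s$ of $R(\lambda_j)-I$, averaged over $j$, is at most $\|Ax_s-v_s\|^2$. By (12), Lemma 8 applies with $\mathcal B=3\mathcal I+N$.

**The residual polynomial.** Let $\varphi(\lambda)=1-2\lambda[(\Lambda_{S+1}\hat x)R(\lambda)]_0$. By (13), $R_{S+1,0}=\sqrt N\varphi/(2\varepsilon)$. Lemma 8 gives

$$H:=\max_{|z|\le\rho^2/4}|\varphi(z)|\le C\varepsilon\,e^{C\mathcal I/N}. \tag{15}$$

By (14), the $E_0$ coordinates of $b-A\hat x$ are $\beta_i\varphi(\nu_i)/2$. Hence $\sum_i\beta_i^2\varphi(\nu_i)^2\le4\varepsilon^2$.

Let $\varphi_n$ be the Taylor polynomial of $\varphi$ of degree $n$ at $0$. Cauchy's estimates and (11) give $|\varphi(\nu_i)-\varphi_n(\nu_i)|\le H\theta^n$. Lagrange interpolation gives

$$1=\varphi_n(0)=\sum_{i=0}^nl_i\varphi_n(\nu_i),\qquad l_i=\prod_{k\ne i}\frac{\omega^2+k^2}{k^2-i^2}.$$

The denominator has modulus $n!^2$ for $i=0$, and $(n-i)!(n+i)!/2\ge n!^2/2$ otherwise. By the product formula for $\sinh$,

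$$|l_i|\le\frac{2\omega^2}{\omega^2+i^2}\cdot\frac{\sinh\pi\omega}{\pi\omega}\le\frac{e^{4\omega}}{(i+1)^2}\le\frac{\varepsilon^{-1/2}}{(i+1)^2}.$$

Since $\beta_i\ge1/(2(i+1))$, the Cauchy–Schwarz inequality yields $1\le\varepsilon^{-1/2}(6\varepsilon+2H\theta^n)$. Thus $H\ge\sqrt\varepsilon\,\theta^{-n}/4$. Comparing with (15), and taking $\varepsilon_0$ small enough, we obtain

$$\mathcal I\ge cN\big(\ell+n\log(1/\theta)\big).$$

If the term containing $\sqrt\kappa$ attains the minimum in the definition of $N$ or of $n$, then $N(\ell+n)\ge c\sqrt\kappa\,\ell$. Otherwise $N\ge cd/m$ and $n\ge cd$. This proves the first bound.

If $\kappa\ge d^5$, we are in the second case, and $\theta\le d^4/\kappa\le\kappa^{-1/5}$. This proves the second bound. ■

### C.3. Proof of Theorem 4

We argue by induction over the passes of Algorithm 2. The invariants are $\|\nabla f(x)\|\le\Delta$ and $|\mathcal U|\le d/N$.

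**Accuracy of Fit.** The input has norm at most $1+\delta$, and $K$ has at most $2d$ columns, each of norm at most $1$. The exact ridge solution $c$ minimizes $\|v-Kc\|^2+\eta^2\|c\|^2$. It satisfies

$$\|c\|\le1/\eta,\qquad\|v-Kc\|\le\|v\|,\qquad\|K^\top(v-Kc)\|=\eta^2\|c\|\le\eta. \tag{16}$$

For $j\le4N$, a computed power $\tilde A^jv$ has error at most $8N\delta\|v\|$. So the estimates of $K^\top K$ and $K^\top v$ have errors at most $32d^2\delta$ in norm, and the computed $c$ has error at most $128d^2\delta/\eta^3$. Horner's rule uses at most $2N$ products, on vectors of norm at most $4\sqrt d/\eta$.

It follows that both outputs of Fit are within $10^3d^3\delta/\eta^3\le\eta$ of their exact values $A^{-1}Kc$ and $v-Kc$.

**Each anchor gives $N$ independent directions.** Suppose that $u$ is appended. The exact residual of Fit$(\{u\},N,u)$ then has norm at least $\gamma/2$. Write $\|\cdot\|_1$ for the sum of the moduli of a polynomial's coefficients. By optimality of the ridge solution, every real polynomial $\varphi$ with $\deg\varphi\le N$, $\varphi(0)=1$ and $\|\varphi\|_1\le1/\gamma$ satisfies $\|\varphi(A)u\|\ge\gamma/3$.

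Now let $q$ be a real polynomial of degree at most $N$ with a unit coefficient vector. Factor $q=a\,q_1\varphi$, where $\varphi(0)=1$ and $q_1$ is monic and has exactly the $k$ roots of $q$ of modulus at most $1/(2\kappa)$. Then

$$\|q_1\|_1\le(3/2)^k,\qquad\|\varphi\|_1\le(3\kappa)^{N-k},\qquad|a|\ge(2/3)^k(3\kappa)^{k-N}.$$

Also $|q_1|\ge(2\kappa)^{-k}$ on the spectrum of $A$. Hence

$$\|q(A)u\|\ge(3\kappa)^{-N}\gamma/3\ge\gamma^2/3. \tag{17}$$

**Different blocks are almost orthogonal.** Let $u'$ be an earlier anchor. By (16) and the accuracy of Fit, $|\langle u,A^ju'\rangle|\le2\eta/\gamma=2\gamma^7$ for $1\le j\le2N$. By symmetry of $A$, the same bound holds for $\langle A^iu,A^ju'\rangle$ with $1\le i,j\le N$.

After $u$ is appended, consider the Gram matrix of all vectors $A^ju''$ with $u''\in\mathcal U$ and $1\le j\le N$. It has size at most $2d$. By (17), its diagonal blocks are at least $(\gamma^4/9)I$. The rest has norm at most $4d\gamma^7<\gamma^4/9$. The vectors are therefore independent, which proves $|\mathcal U|\le d/N$.

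So there are at most $m/2$ anchors. Twelve further vectors suffice for all other work, and every vector is a linear combination of measurements.

**Progress and cost.** In a pass that appends nothing, put $r=-\nabla f(x)/\Delta$. Then

$$\|r-Ay\|\le\delta+2\eta+2(\gamma+2\eta)\le3\gamma.$$

This preserves the first invariant and shows that $\|y\|\le2\kappa$.

There are at most $d/N+\lceil\ell/\log\frac1{3\gamma}\rceil$ passes, each with $O(N)$ measurements. Consecutive measured points are at distance at most $\kappa\Delta/\gamma$. By (2), each measurement takes $O(\alpha^{-1}\log\frac1\gamma)$ rounds. The total is $O(\alpha^{-1}N(d\log(\kappa d)+\ell))$.

**Chebyshev iteration.** Put $\chi=(\kappa+1)/(\kappa-1)$ and $X=\chi I-2\kappa A/(\kappa-1)$, so that $\|X\|\le1$. The standard three-term iteration gives $x_k-x^\star=T_k(X)(x_0-x^\star)/T_k(\chi)$.

Gradient errors of size $\delta'$ add at most $Ck^2\delta'$ to this. Indeed, they propagate through Chebyshev polynomials of the second kind, which are at most $k$ in norm at $X$, and $T_j(\chi)$ increases with $j$.

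A bound $\Delta$ on $\|x-x^\star\|$ is therefore halved by $O(\sqrt\kappa)$ measurements with tolerance $c\Delta/\kappa$. The iterates stay within $2\Delta$ of $x^\star$, so each measurement takes $O(\alpha^{-1}\log\kappa)$ rounds. Start with $\Delta=\kappa$ and stop when $\Delta\le\varepsilon$. ■

### C.4. Proof of Theorem 5

Let $B=I+p\hat A$ and $z=B^{-1}\hat b$. Then $\|z\|\le\kappa/p$ and $\nabla f(pz)=-z/Q$. It suffices to approximate $pz$ within $\varepsilon/2$.

**The digits.** The recursion says that $r_k=By_k+pr_{k+1}$. Since $\|\hat Ay_k\|\le Q\sqrt d\,p\le p^2/2$, induction gives $\|r_k\|_\infty\le p^2$. With $Y_K=\sum_{k<K}p^ky_k$, we have $BY_K\equiv\hat b\pmod{p^K}$.

Let $D_0$ be the least positive integer with $D_0z\in\mathbb Z^d$. It divides $\det B$, which is odd and at most $p^{2d}$. Since $B$ is invertible modulo every power of $p$,

$$D_0z\equiv D_0Y_K\pmod{p^K}\qquad\text{for all }K. \tag{18}$$

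**Pass 1.** Note that $S_j=\langle a_j,Y_{4d+2}\rangle$ and $|\langle a_j,z\rangle|\le\sqrt d\,\kappa\le p$. By (18), and since $D_0$ is odd, the reduced fraction $\langle a_j,z\rangle$ satisfies the conditions in Algorithm 3.

It is the only fraction that does. For two such fractions, $ne'-n'e$ is divisible by $p^{4d+2}$ and has modulus at most $2p^{4d+1}$, so it vanishes. The extended Euclidean algorithm finds the fraction. In particular, $D$ divides $D_0$.

Let $q$ be a prime dividing $D_0$. By minimality of $D_0$, some entry of $D_0z$ is not divisible by $q$. Hence $q$ divides $\langle a_j,D_0z\rangle$ with probability at most $\max\{2/q,1/p\}$. When it does not, $e_j$ contains the full power of $q$ in $D_0$. At most $2d$ primes larger than $p$ divide $D_0$, so

$$\Pr(D\ne D_0)\le\sum_{q\ge3}(2/q)^{12}+2dp^{-12}<0.01.$$

**Pass 2.** Suppose that $D=D_0$. Then $K\le2d$, and $v^\star=Dz/p^K$ has entries of modulus below $1/4$. By (18),

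$$v^\star\equiv\sum_{k<K}Dp^{k-K}y_k\pmod 1.$$

Replacing the coefficients by their fractional parts changes nothing modulo $1$. Truncating them changes each entry by at most $2dp^{-4}$. So the reduced vector satisfies $\|v-v^\star\|\le2d^{3/2}p^{-4}$. Since $p^{K+1}/D\le p^2$, the output is within $2d^{3/2}p^{-2}\le\varepsilon/2$ of $pz$.

**Resources.** There are $O(d)$ measurements, at points of norm at most $p\sqrt d$. By (2), each takes $O(\alpha^{-1}\log p)$ rounds, and $\log p=O(w')$.

The server stores $O(1)$ vectors with $O(\log p)$-bit entries and $O(1)$ integers with $O(d\log p)$ bits. It keeps the running sum $g^t$ with $O(\log(p/\alpha))$ bits per entry. This holds the accumulated rounding error below $1/(8Q)$ per entry, so every integer gradient is still recovered exactly. ■
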